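# Kleene Algebra Modulo Theories Without an Ordering

Claude

*Autonomous unpublished manuscript*

### Exact Conditions for Completeness and Composition

**Abstract.** Kleene algebra modulo theories (KMT) turns a theory of primitive tests and actions into a Kleene algebra with tests (KAT) that is complete for a tracing semantics. Its completeness theorem needs deterministic actions whose weakest preconditions never increase in a well-ordering. Even a countdown timer fails this requirement.

We replace these hypotheses by exact conditions. We keep the tracing semantics, and take as axioms those of KAT and the true facts about tests and single steps. A theory is then complete if and only if its safe flowcharts have invariants expressible as tests. Our main theorem says that a theory has a complete product with *every* complete theory if and only if it has *shadowing*, a property borrowed from topological dynamics. Giving the theory further sound equations cannot make up for a lack of shadowing. The theories with shadowing are closed under products and strictly include those covered by KMT.

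We obtain complete, decidable KATs that combine timers and input streams with either a stack or any number of lossy queues. We also show that every theory with decidable equivalence has a complete, decidable extension that adds only tests. Finally, the conjectured analogue of KMT's theorem for merging semantics fails for two of KMT's own examples.

## 1 Introduction

A concrete KAT such as NetKAT [4] gives its primitives a fixed meaning and then asks for an equational theory that captures that meaning. Greenberg, Beckett, and Campbell [19] showed how to obtain such a theory generically. A client supplies primitive tests α, deterministic actions π, a complete decision procedure for tests, and weakest preconditions satisfying

$$\pi\cdot\alpha\equiv \mathsf{wp}(\pi,\alpha)\cdot\pi .$$

The client must also supply a well-ordering in which every primitive test of wp(π,α) is α itself or comes before α. We call such a theory *ordered*. The main theorem of [19] says that the KAT of an ordered theory is complete and decidable for the tracing semantics, in which programs are compared by all the states and actions they pass through.

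Which other theories are complete? And which can be combined without losing completeness? The second question matters because KMT users assemble large theories from small ones. We answer both with necessary and sufficient conditions.

### 1.1 What does the ordering do?

The ordering makes normalization terminate: all tests can be moved to the front of a term, leaving ordinary regular expressions behind. It also survives disjoint products, so ordered theories compose.

The cost is that tests can observe only a finite quotient of the state (Corollary 3.9). A decrement already breaks this, since dec·(x>n) ≡ (x>n+1)·dec. So does reading from a stream or popping a stack. Some terms in these theories have no normal form. For example, a loop that counts x down to zero performs a different action sequence for every initial value, while a normal form distinguishes only finitely many cases.

We therefore work with finite abstractions. A derivation mentions finitely many tests, so it cannot tell apart states that agree on them. An equation is provable exactly when it stays true after states are identified in this way.

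### 1.2 An example instance: a counter that goes down

Take one natural-valued variable, tests x>n, and actions inc and dec, where dec leaves 0 unchanged. The equation

$$(x=0)\cdot(\mathsf{inc}\cdot\mathsf{inc})^*\cdot(\mathsf{dec}\cdot\mathsf{dec})^*\cdot(x=1)\equiv 0$$

is valid, because x is even after each iteration. It is not provable. A derivation whose thresholds are at most N, with N≥1, also applies to the system in which all values above N are merged. There dec can loop on the merged value, so 1 is reachable from it in both N and N+1 steps. Thus the ordering hypothesis cannot simply be deleted.

There are two repairs. Adding congruence tests gives a complete theory, but the product of two copies of that theory is incomplete. Removing inc gives a timer, whose product with any complete theory is complete.

Shadowing explains the difference. Every path through a fine enough abstraction of the timer can be matched by a real run, by choosing a suitable initial value. Every finite abstraction of the counter has paths that no real run matches.

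**Contributions.** Except in the last item, completeness refers to the tracing semantics and the axioms of §3.2.

- We characterize the complete theories (Theorem 3.3) and the complete products (Theorem 3.5). Neither result assumes an ordering, weakest preconditions, or determinism.
- We prove that T×S is complete for every complete S exactly when T has shadowing. Shadowing remains necessary when all valid equations of T are added as axioms (Theorem 3.7). Every ordered theory has shadowing, so this strengthens the theorem of [19] even for ordered theories.
- We give complete, decidable theories that cannot be ordered (§2). We also extend any theory to a complete one by adding tests about the past, preserving decidability (Theorem 3.12).
- We refute the conjecture of [19, §3.4] on merging semantics, read as a claim about all the theories covered there (Theorem 5.1).

**Notes for KAT experts.** Lemma 3.2 applies the elimination of hypotheses r≡0 [10, 24], and Theorem 3.3 is a KAT counterpart of classical arguments about Hoare logic [5, 12]. The principal new results are the two product theorems. The necessity proof in Theorem 3.7 uses a partner theory with non-computable tests. For deterministic theories whose states are reachable from one definable state by finitely many actions, a second copy of T suffices (Theorem 3.10).

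## 2 Case studies

We begin with applications of the results in §3 and §4. Throughout, A is a finite alphabet with at least two letters. For a finite set G of primitive tests, a *G-class* is a maximal set of states that agree on G. A theory is *effective* if one can decide whether a given finite sequence of tests and actions can be executed. Effective complete theories have decidable equivalence (Theorem 4.1).

### 2.1 Timers and streams

A *timer* has states ℕ, actions dec and x:=n, and tests x>n. Given finitely many primitives, let N bound their constants and put G={x>0,…,x>N}. The G-classes are {0},…,{N} and {x | x>N}. Each of the given actions maps each class onto a union of classes.

A *stream* has states A^ω, an action next that drops the first letter, and tests s[i]=a. Let G contain all tests on the first N positions. Then next maps the streams with a given prefix of length N onto those with a given prefix of length N−1. This is again a union of classes.

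Both theories have shadowing by Lemma 3.8. Both are effective, having computable weakest preconditions and decidable tests. In each, the preconditions of one test under repetitions of one action are pairwise inequivalent. By Corollary 3.9, neither can be ordered.

### 2.2 Counters and stacks

A *counter* has states ℕ, actions inc, dec, and x:=n, and tests x>n and x mod m=r. A *stack* has states A\*, actions push_a and pop, and a test for each regular language. Popping the empty stack leaves it empty.

The sets definable in monadic second-order logic (MSO) over (ℕ,+1) are the ultimately periodic sets. Over the tree A\*, they are the regular languages. Both MSO theories are decidable [8, 28]. So in both cases the tests define exactly the MSO-definable sets, and the actions are MSO-definable.

The sets of states reachable at the nodes of a flowchart are the least solution of finitely many MSO-definable closure conditions. They are therefore tests, and they form an invariant when the flowchart is safe. Both theories are thus complete by Theorem 3.3. They are effective because MSO is decidable.

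### 2.3 Comparing two variables

A *comparing pair* has states ℕ² and actions inc_x and inc_y. Its tests are x>n, y>n, x−y>k for k∈ℤ, and (x−y) mod m=r. In particular it expresses x=y, a test excluded in [19].

Consider a flowchart whose thresholds on x and y are at most N. Whether its exit is reachable from a node depends only on min(x,N+1), min(y,N+1), and x−y. With the first two fixed, this is an MSO property of x−y over (ℤ,0,+1). Folding ℤ onto ℕ shows that the property is ultimately periodic in both directions.

Reachability of the exit is therefore a test at each node. For a safe flowchart, the negations of these tests form an invariant, so the theory is complete. It is effective by Presburger arithmetic. Assignments must be left out, since they make equivalence undecidable (§5).

### 2.4 Lossy queues

A *lossy queue* has states A\* and a test for each regular language. The action send_a takes x to ya for any scattered subword y of x. The action recv_a takes x to y whenever ay is a scattered subword of x.

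Given a finite set F of tests, put x⊑x′ when x is a subword of x′ and the two agree on F. This is a well-quasi-order by Higman's lemma [20], and the set of states above any x is regular. Every step from x can also be taken from x′, with the same target.

By Theorem 3.11, every finite product of lossy queues is complete. Lossy queues are effective because their actions map regular sets to effectively regular sets.

### 2.5 Combining theories

**Corollary 2.1 (Combinations).** *Let B be a finite product of effective ordered theories, timers, and streams. Let S be one counter, one stack, one comparing pair, or a finite product of lossy queues. Then B×S is complete and has decidable equivalence.*

*Proof.* B has shadowing by §2.1, Corollary 3.9, and Theorem 3.7. S is complete, and both theories are effective. Apply Theorems 3.7 and 4.1. ∎

The choices for S cannot be mixed freely. With a counter and a lossy queue, the term

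$$(x=0)\cdot\mathsf{empty}\cdot(\mathsf{inc}\cdot\mathsf{send}_a)^*\cdot(\mathsf{dec}\cdot\mathsf{recv}_a)^*\cdot(x=0)\cdot\mathsf{recv}_a$$

has no runs, since the queue has length at most x after each iteration. But any finite abstraction identifies two counter values n<n′. It can run the first loop n′ times and the second n times without losses, and then receive. By Lemma 3.2 the product is incomplete, whatever tests are added to either factor.

## 3 The framework

### 3.1 Semantics

A *theory* T consists of a nonempty set X of states, primitive tests denoting subsets of X, and primitive actions denoting binary relations on X. *Tests* a,b are Boolean combinations of primitive tests. *Terms* are given by

$$p,q::=a\mid\pi\mid p+q\mid p\cdot q\mid p^* .$$

A *run* is a sequence x₀π₁x₁…πₙxₙ, with n≥0, in which πᵢ relates xᵢ₋₁ to xᵢ. A term p denotes a set ⟦p⟧ of runs. A test denotes the one-state runs satisfying it, and π denotes the one-step runs labelled π. Sum is union, product joins runs at a shared endpoint, and star is iterated product. An equation is *valid* if its sides denote the same set.

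We call T *deterministic* if its actions are total functions. We then write xw for the result of applying the action sequence w to x. Such a theory *has weakest preconditions* if each set {x | xπ satisfies α} is defined by a test wp(π,α).

To recover the setting of [19], take X to be their set of traces, and let each action append its log entry. Their ⟦p⟧(t) is the set of last states of our runs from t. These runs are determined by their first and last states, so the valid equations agree. If tests read only the current state, one can equally take X to be their set of states.

**Guarded strings.** A *signature* (F,Δ) is a finite set of primitive tests together with a finite set of primitive actions. An *atom* is a truth assignment to F, also read as a conjunction of literals. Write At for the atoms and GS=At(Δ At)\* for the *guarded strings*.

The *observation* of a run with actions in Δ replaces each state by its atom. Write Feas, or Feas_T(F,Δ), for the set of observations of such runs.

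For a term p over the signature, let gs(p) be its denotation in the theory whose states are all the atoms and whose actions relate all pairs. We use three standard facts.

- **(K1)** The KAT axioms prove p≡q if and only if gs(p)=gs(q) [24].
- **(K2)** The sets gs(p) are exactly the regular subsets of GS, effectively in both directions.
- **(K3)** In any theory, a run with actions in Δ belongs to ⟦p⟧ if and only if its observation belongs to gs(p).

Fact (K2) is Kleene's theorem, and (K3) follows by induction on p. By (K3),

$$p\equiv q\text{ is valid}\iff \mathsf{gs}(p)\cap\mathsf{Feas}=\mathsf{gs}(q)\cap\mathsf{Feas}.\tag{1}$$

### 3.2 Soundness

The *axioms of T* are those of KAT together with:

- **Test:** a≡0, whenever no state satisfies a.
- **Step:** a·π·b≡0, whenever no π-step leads from a state satisfying a to one satisfying b.

Primitives are constants, so nothing may be substituted for them. We call T *complete* if every valid equation is provable from these axioms.

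If T has weakest preconditions, Step can be replaced by KMT's equations π·α≡wp(π,α)·π. In one direction, these equations extend to compound tests by the Pushback-Neg law of [19]. They give a·π·b≡a·wp(π,b)·π, and Test then yields Step. In the other direction, put c=wp(π,α). Step gives ¬c·π·α≡0 and c·π·¬α≡0, whence π·α≡c·π·α≡c·π. So on the theories of [19] we use no axioms beyond theirs.

**Lemma 3.1 (Soundness).** *Suppose a theory U interprets the primitives in a derivation and validates the non-KAT axioms used in it. Then the conclusion is valid in U.*

*Proof.* The sets of runs of U form a KAT, whose tests are the sets of one-state runs. Induct on the derivation. ∎

### 3.3 Provability via abstraction

Let G be a finite set of primitive tests. The *abstraction* T/G has primitive tests G, and its states are the G-atoms satisfiable in T. It has a π-step from c to d when T has a π-step from some state satisfying c to some state satisfying d.

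For a signature (F,Δ) and finite G⊇F, put

$$\mathsf{Abs}_G=\mathsf{Feas}_{T/G}(F,\Delta).$$

This language is regular and contains Feas. Enlarging G can only shrink it.

**Lemma 3.2 (Provability).** *An equation p≡q over (F,Δ) is provable in T if and only if it is valid in T/G for some finite G⊇F.*

*Proof.* Given a derivation, let G⊇F contain all its primitive tests. Every state and step of T/G has a witness in T, so the Test and Step axioms in the derivation hold in T/G. Apply Lemma 3.1.

Conversely, suppose p≡q is valid in T/G. By (K2), choose r so that gs(r) is the symmetric difference of gs(p) and gs(q). By (K1), KAT proves p+r≡q+r. It suffices to prove r≡0.

Let h be the sum of all unsatisfiable G-atoms and all terms c·π·d such that π∈Δ and T/G has no π-step from its state c to its state d. Test and Step prove h≡0. Put u=(Σ_{π∈Δ}π)\*.

By (1), gs(r) is disjoint from Abs_G. Hence no guarded string of r over (G,Δ) is a run of T/G, and each one contains a summand of h as a factor. By (K1) over (G,Δ), KAT proves r≤u·h·u. Therefore r≡0. ∎

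### 3.4 Completeness

A *flowchart* is a finite directed graph with an entry and an exit, whose edges carry tests or primitive actions. An execution starts in any state and follows edges. A test edge requires its test and preserves the state, while an action edge takes a step. The flowchart is *safe* if no execution leads from entry to exit.

An *invariant* assigns a test I_v to each node v. It must satisfy three conditions: I_entry holds everywhere, I_exit holds nowhere, and an edge from u to v takes states satisfying I_u only to states satisfying I_v. A flowchart with an invariant is safe.

Kleene's constructions translate between terms and flowcharts, preserving the set of runs in every theory.

**Theorem 3.3 (Completeness).** *For any theory T, the following are equivalent.*

1. *T is complete.*
2. *Every safe flowchart has an invariant.*
3. *For every signature, every regular K with Feas⊆K⊆GS contains some Abs_G.*

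*Proof.* (1⇒2) Let r be the term of a safe flowchart. Then r≡0 is provable. By Lemma 3.2, the flowchart is safe in some T/G, with G containing its primitive tests. Let I_v be the sum of the atoms reachable at v from the entry in T/G. Every satisfiable atom occurs at the entry, and none occurs at the exit. Every move in T induces a move in T/G, so these tests form an invariant.

(2⇒3) Choose r with gs(r)=GS∖K. Its flowchart is safe, so it has an invariant. Let G⊇F contain the primitive tests of that invariant. The same tests form an invariant in T/G, since each abstract move has a concrete witness. Thus r has no runs in T/G, which means Abs_G⊆K.

(3⇒1) Let p≡q be valid, and let K consist of the guarded strings on which gs(p) and gs(q) agree. Then K is regular and contains Feas, so it contains some Abs_G. The equation is valid in T/G, and Lemma 3.2 proves it. ∎

### 3.5 Products

The *disjoint product* T₁×T₂ has states X₁×X₂ and the disjoint union of the primitives. Each test reads its own component, and each action leaves the other component unchanged.

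By putting tests in disjunctive normal form, one sees that the axioms of the product are interderivable with those of the factors plus π·α≡α·π for π and α from different factors. These are the product axioms of [19].

Fix signatures (Fᵢ,Δᵢ) for the factors, with languages GSᵢ and Feasᵢ. A guarded string s over their union is *framed* if each action preserves the other factor's part of the atom. For framed s, define s|ᵢ∈GSᵢ by deleting each action of the other factor along with the atom following it, and restricting the remaining atoms to Fᵢ. For a set R of guarded strings, put

$$\tau_R=\{(s|_1,s|_2)\mid s\in R\text{ is framed}\}.$$

A relation on words is *rational* if a finite transducer accepts it. Rational relations are closed under composition, and their images and preimages preserve regularity [7].

**Lemma 3.4 (Projection).**

1. *A string s is feasible in T₁×T₂ if and only if it is framed and s|ᵢ∈Feasᵢ for both i. The same holds with Abs_{G₁∪G₂} and Abs_{Gᵢ} in place of the feasible strings.*
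2. *The relations τ_R with R regular are exactly the rational relations contained in GS₁×GS₂.*

*Proof.* See Appendix A. ∎

**Theorem 3.5 (Completeness of products).** *T₁×T₂ is complete if and only if both factors are complete and the following holds for all signatures:*

> *Every rational τ⊆GS₁×GS₂ that is disjoint from Feas₁×Feas₂ is disjoint from K₁×K₂ for some regular Kᵢ with Feasᵢ⊆Kᵢ⊆GSᵢ.*

*Proof.* By Theorem 3.3, the product is complete exactly when every regular R avoiding its feasible strings avoids some Abs_{G₁∪G₂}. By Lemma 3.4, this is equivalent to:

> (∗) Every rational τ⊆GS₁×GS₂ disjoint from Feas₁×Feas₂ is disjoint from some Abs_{G₁}×Abs_{G₂}.

Assume (∗). The condition in the theorem holds with Kᵢ=Abs_{Gᵢ}. For regular K⊇Feas₁, apply (∗) to (GS₁∖K)×GS₂. Since Abs_{G₂} is nonempty, we get Abs_{G₁}⊆K. So T₁ is complete, and by symmetry so is T₂.

Conversely, if the factors are complete, each Kᵢ contains some Abs_{Gᵢ}. The condition in the theorem then gives (∗). ∎

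**Definition 3.6 (Shadowing).** A theory has *shadowing* if, for every signature (F,Δ), there is a finite G⊇F with Abs_G=Feas.

Thus every abstract run is matched by a real run with the same actions and the same F-atoms. The real run need not match the finer G-atoms.

**Theorem 3.7 (Compositionality).** *For any theory T, the following are equivalent.*

1. *T has shadowing.*
2. *T is complete, and Feas_T(F,Δ) is regular for every signature.*
3. *T×S is complete for every complete theory S.*
4. *For every complete theory S, every valid equation of T×S follows from the axioms of T×S together with all valid equations of T.*

*Moreover, a product of two theories with shadowing has shadowing.*

*Proof.* (1⇒2) The language Feas=Abs_G is regular, and condition 3 of Theorem 3.3 is immediate.

(2⇒3) Let τ be rational and disjoint from Feas_T×Feas_S. Take K₁=Feas_T and K₂=GS₂∖τ(K₁). Both are regular, K₂ contains Feas_S, and τ avoids K₁×K₂. Apply Theorem 3.5.

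(3⇒4) Adding axioms preserves derivations.

(4⇒1) Fix a signature (F,Δ) of T, with feasible strings Feas. We build a partner that records observations.

Let Γ=At∪Δ. The theory Log has states Γ\*. For each γ∈Γ it has an action log_γ that appends γ. For each K⊆Γ\* it has a primitive test [K] denoting K. Every set of states is a test, so the reachable sets of a safe flowchart form an invariant. Hence Log is complete.

In T×Log, define

$$o=\sum_{c\in \mathsf{At}}c\cdot\mathsf{log}_c,\qquad
e=[\{\varepsilon\}]\cdot o\cdot\Big(\sum_{\pi\in\Delta}\pi\cdot\mathsf{log}_\pi\cdot o\Big)^{*}\cdot\neg[\mathsf{Feas}].$$

Just before the final test, the log contains the observation of the run performed in T. So e≡0 is valid. By assumption it has a derivation, which may use any valid equations of T. Let G⊇F be a finite set containing every primitive test of T in that derivation.

Now define a theory U that differs from T×Log only in its logging actions. In U, log_γ takes (x,u) to (x′,uγ) for *any* x′ in the G-class of x. Every non-KAT axiom of the derivation is valid in U:

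- Test axioms and Step axioms for actions of T are unaffected.
- Valid equations of T hold, because a term of T runs as it does in T and leaves the log fixed.
- A Step axiom a·log_γ·b≡0 in the derivation holds, because b cannot distinguish (x′,uγ) from (x,uγ). A violating step in U would therefore give one in T×Log.

By Lemma 3.1, e has no runs in U.

Take s∈Abs_G, and let d₀π₁d₁…πₙdₙ be a run of T/G with observation s. For 1≤i≤n, choose a πᵢ-step of T from a state yᵢ₋₁ satisfying dᵢ₋₁ to a state zᵢ satisfying dᵢ. Choose also yₙ satisfying dₙ.

Execute e in U from (y₀,ε), taking these steps in order. Use log_{πᵢ} to move from zᵢ to yᵢ, and keep the first component fixed during o. This reaches the final test in state (yₙ,s). That test must fail, so s∈Feas. Hence Abs_G=Feas.

Finally, if Abs_{Gᵢ}=Feasᵢ for both factors, Lemma 3.4(1) shows that G₁∪G₂ witnesses shadowing for the product. ∎

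### 3.6 Proof obligations for clients

We give two sufficient conditions for shadowing of a deterministic theory. Each asks that every signature (F,Δ) admit a finite G⊇F with a certain property.

- The theory is *locally finite* if G can be chosen so that, whenever x and y share a G-class, xw and yw agree on F for all w∈Δ\*.
- The theory is *Markov* if G can be chosen so that each π∈Δ maps each G-class onto a union of G-classes.

The first condition limits the growth of weakest preconditions. The second limits the growth of strongest postconditions.

**Lemma 3.8 (Two routes to shadowing).** *Locally finite theories and Markov theories have shadowing, witnessed by the same sets G.*

*Proof.* Let d₀π₁d₁…πₙdₙ be a run of T/G with actions in Δ.

In the locally finite case, write x≈y if xw and yw agree on F for all w∈Δ\*. This equivalence is preserved by actions in Δ, and each G-class lies within one of its classes. Choose any x satisfying d₀. By induction on i, using a witness for each abstract step, xπ₁…πᵢ is ≈-equivalent to the states satisfying dᵢ. So the run from x has the required observation.

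In the Markov case, the image of dᵢ₋₁ under πᵢ meets dᵢ, and hence contains it. Choose any state satisfying dₙ, and then choose predecessors in dₙ₋₁,…,d₀. ∎

**Corollary 3.9 (Ordered theories).** *Every ordered theory is locally finite. It is therefore complete, and so is its product with any complete theory.*

*Proof.* The ordering requirement is that of [19, Definition 3.3 and Lemma B.10]. Fix a signature and one weakest precondition for each pair (π,α). Link α to the primitive tests other than α that occur in wp(π,α) for some π∈Δ. These links are finitely branching and descend in a well-ordering. By König's lemma, the set G reachable from F is finite. Agreement on G is preserved by each action in Δ, which gives local finiteness. Apply Lemma 3.8 and Theorem 3.7. ∎

For many data structures, local finiteness is also necessary for composition. Call a theory *rooted* if some test defines a single state from which all states are reachable using a fixed finite set of actions.

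**Theorem 3.10 (Self-products).** *Let T be deterministic and rooted. Then T×T is complete if and only if T is locally finite.*

*Proof.* See Appendix A. ∎

Counters and stacks are rooted, and repeated decrements or pops distinguish infinitely many of their states. So their self-products are incomplete.

Nondeterminism gives a further class of complete theories that is closed under products. Call T *well-structured* if every signature (F,Δ) admits a well-quasi-order ⊑ on states with these properties:

1. Comparable states agree on F.
2. If x⊑x′ and π∈Δ takes x to y, then π takes x′ to some y′⊒y.
3. Each set {x′ | x⊑x′} is defined by a test.

**Theorem 3.11 (Well-structured theories).** *Well-structured theories are complete and closed under binary products.*

*Proof.* Take a safe flowchart over (F,Δ). By properties 1 and 2, the set of states from which the exit is reachable at a given node is upward closed. Since ⊑ is a well-quasi-order, this set is the upward closure of finitely many states. By property 3, it is a test. The negations of these tests form an invariant.

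For a product, use the componentwise order. It is a well-quasi-order and inherits all three properties. ∎

Well-structured theories need not have shadowing, as the example in §2.5 shows.

### 3.7 Completing a theory

Missing invariants can always be supplied by tests about the past. The states of the theory Past(T) are the runs of T. An action π extends a run by one π-step, and the old tests read the last state.

For a signature (F,Δ) of T, let tail_{F,Δ}(ρ) be the observation of the longest final segment of ρ whose actions lie in Δ. For every regular R⊆GS, given by an automaton, Past(T) has a new primitive test [R]_{F,Δ}. It holds of ρ when tail_{F,Δ}(ρ)∈R.

**Theorem 3.12 (Completion).** *For every theory T:*

1. *Past(T) is complete, and it validates the same equations between terms of T as T does.*
2. *If T is deterministic and has weakest preconditions, the same is true of Past(T).*
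3. *If the primitives of T form decidable sets of strings, then Past(T) is effective if and only if equivalence in T is decidable. In that case equivalence in Past(T) is decidable too.*

*Proof.* See Appendix B. ∎

## 4 Decision procedures

Formally, T is *effective* if its primitives form decidable sets of strings and membership in Feas_T(F,Δ) is decidable uniformly in the signature.

Computable weakest preconditions and decidable satisfiability suffice. The string c₀π₁c₁…πₙcₙ is feasible exactly when

$$c_0\cdot\mathsf{wp}(\pi_1,\;c_1\cdot\mathsf{wp}(\pi_2,\;\cdots\mathsf{wp}(\pi_n,c_n)\cdots))$$

is satisfiable. Products of effective theories are effective by Lemma 3.4.

**Theorem 4.1 (Decidability).** *Equivalence is decidable in every effective complete theory.*

*Proof.* Run two searches in parallel. The first looks for a feasible string in exactly one of gs(p) and gs(q). The second looks for a finite G such that gs(p) and gs(q) agree on Abs_G. The finite theory T/G is computable from feasibility of strings with at most one action.

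By (1), the first search succeeds exactly for invalid equations. By Lemma 3.2 and completeness, the second succeeds exactly for valid ones. ∎

When a witness to shadowing is known, no search for G is needed. This avoids the doubly exponential normal forms reported in [19, §5]. Recall that the theory IncNat of [19] has actions inc_x and x:=n and tests x>n.

**Corollary 4.2 (Polynomial space).** *Equivalence is PSPACE-complete for terms over any number of Boolean variables, IncNat variables, and timers, with constants written in binary.*

*Proof.* Let N bound the constants in the input. Let G contain the Boolean tests and all thresholds up to N for the variables that occur. Then Abs_G=Feas, by Lemmas 3.8 and 3.4.

A state of T/G is a vector of Booleans and values min(x,N+1). It has polynomial size, and abstract steps can be checked in polynomial time. Translate both terms into flowcharts of linear size. Guess an abstract run one step at a time, maintaining the set of nodes each flowchart can reach along it. The terms differ exactly when, for some run, just one of these sets contains its exit. Savitch's theorem gives the upper bound, as for ordinary KAT [11].

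Test-free terms over two actions encode equivalence of regular expressions, which is PSPACE-hard. ∎

## 5 Merging semantics

Greenberg et al. conjecture that a similar completeness theorem and decision procedure exist for a semantics that merges actions, as NetKAT [4] and KAT+B! [18] do. We consider both variants.

Add an action dup that leaves the state unchanged. The *merging semantics* keeps from each run only its initial state, the sequence of states at which dup occurs, and its final state. This is the semantics of NetKAT. Without dup it is the input/output semantics of KAT+B!.

**Theorem 5.1 (No effective axiomatization).** *The equations valid in the merging semantics are not recursively enumerable for either of the following theories of [19]:*

1. *IncNat with two variables, for terms with dup.*
2. *Sets over IncNat with two number variables and two set variables, for terms without dup.*

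*Neither therefore has a decision procedure or a sound and complete recursively enumerable proof system.*

*Proof.* (1) We reduce from non-halting of two-counter machines started with zero counters, which is not recursively enumerable [25]. Represent counter values a,b by any *diagonal* state x=y=v with v=2ᵃ3ᵇ5ᶜ. For m≥n≥1, define

$$S(j,n,m)=(x:=j)\cdot(\mathsf{inc}_x^{\,m}\cdot\mathsf{inc}_y^{\,m-n})^*\cdot\mathsf{dup}.$$

From (v,v), after k iterations, this term records (j+mk, v+(m−n)k). That state is diagonal exactly when v=j+nk. So for the counter associated with d∈{2,3}, the diagonal outcomes are as follows.

| Instruction | Term | Diagonal outcome |
|---|---|---|
| increment | S(0,1,d) | dv |
| decrement if positive | S(0,d,5) | 5v/d, if d divides v |
| test for zero | Σ_{0<j<d} S(j,d,d) | v, if d does not divide v |

Take a regular expression for the machine's control paths from start to halt, and substitute these terms for the instructions. Prefix the result with (x:=1)·(y:=1), and call it P. The machine halts exactly when some run of P records only diagonal states.

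Now put

$$\begin{aligned}
\mathsf{any}&=(x:=0)\cdot(y:=0)\cdot\mathsf{inc}_x^*\cdot\mathsf{inc}_y^*,\\
\mathsf{off}&=(x:=0)\cdot(y:=0)\cdot(\mathsf{inc}_x\cdot\mathsf{inc}_y)^*\cdot(\mathsf{inc}_x\cdot\mathsf{inc}_x^*+\mathsf{inc}_y\cdot\mathsf{inc}_y^*),\\
E&=(\mathsf{any}\cdot\mathsf{dup})^*\cdot\mathsf{off}\cdot\mathsf{dup}\cdot(\mathsf{any}\cdot\mathsf{dup})^*\cdot\mathsf{any}.
\end{aligned}$$

From every state, any reaches all states and off reaches exactly the non-diagonal ones. So E denotes all behaviors that record at least one non-diagonal state. Hence P+E≡E is valid exactly when the machine does not halt.

(2) Equality of rational relations on {0,1}\* is undecidable [15, 7]. Inequality is recursively enumerable, so equality is not.

Use number variables i,j and set variables Y,Z. Write a rational relation as a regular expression over the generators (0,ε), (1,ε), (ε,0), and (ε,1). Replace them, respectively, by

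$$\mathsf{inc}_i,\qquad \mathsf{insert}(Y,i)\cdot\mathsf{inc}_i,\qquad \mathsf{inc}_j,\qquad \mathsf{insert}(Z,j)\cdot\mathsf{inc}_j,$$

and prefix the result with (i:=0)·(j:=0).

An execution spelling the pair (u,v) sets i=|u| and j=|v|. It adds to Y the positions of the ones in u, and to Z those in v. This effect depends only on (u,v), so equal relations give equivalent terms. When Y and Z start empty, the final state determines (u,v), so equivalent terms give equal relations. ∎

If dup is replaced by the test x=y in P, then P≡0 is valid in the tracing semantics exactly when the machine does not halt. This proves the claim about assignments in §2.3.

## 6 Related work

Greenberg, Beckett, and Campbell [19] is the closest work. The tracing semantics, the pushback equations, and disjoint products are taken from their framework. They also construct normal forms, which we do not. Our results cover theories in which such forms do not exist.

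Kozen and Mamouras [23] give sufficient conditions for completeness of Kleene algebra with equations. Pous, Rot, and Wagemaker [27] develop modular reductions between sets of hypotheses, a line continued by Chung and Kappé [9] and by Mulder, Pous, and Wagemaker [26]. These methods start from hypotheses and their canonical language model, and can handle equations between actions. We start from a concrete state space and determine when its one-step facts suffice.

StacKAT [21] decides input/output equivalence for programs with a stack, and axiomatizes its fragment without local variables. That semantics differs from ours. Decidability of tracing equivalence for a stack is to be expected from visibly pushdown automata [3]. Our contribution for stacks concerns provability and combination with other theories.

The link between completeness and definable assertions goes back to Cook [12] and Wand [30], and Kozen [22] brought Hoare reasoning into KAT. Bergstra and Tiuryn [5] show that completeness of Hoare logic forces a compactness property and relative decidability, much as in Lemma 3.2 and Theorem 4.1. Bergstra and Tucker [6] show that adjoining a second data type can destroy expressiveness. Their examples are the precedent for our lockstep counterexamples in §2.5 and Theorem 3.10. We know of no earlier characterization of the theories that preserve completeness in every product.

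The quotient T/G is predicate abstraction [17]. Czerwiński et al. [13] turn finitely represented invariants of a product of transition systems into regular separators, which is the nearest relative of Theorem 3.5. The argument for Theorem 3.11 is the standard backward analysis of well-structured systems [2, 14]. The construction Past(T) adapts history variables [1] and the past-time tests of [19].

Shadowing and Markov partitions come from dynamical systems. Walters [29] proved that a subshift has shadowing exactly when it has finite type. Definition 3.6 is a version, for finite runs and several actions, of the partition formulation of Good and Meddaugh [16].

## 7 Conclusion

For the tracing semantics and one-step axioms, a theory is complete exactly when its tests express enough invariants. It composes with every complete theory exactly when it has shadowing. KMT's ordering is one way to obtain shadowing, and the Markov condition is another.

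Two questions remain open here. We have not shown that the partner theory in Theorem 3.7 can be chosen effective whenever T is. We have also treated KMT's set and temporal constructions only when they produce ordered theories.

## A Product proofs

**Proof of Lemma 3.4.** (1) A run of the product has a framed observation and projects to a run of each factor. Conversely, suppose s is framed and both projections have witnessing runs. Interleave these runs in the order of the actions of s. Because s is framed, the resulting run has observation s.

The abstraction (T₁×T₂)/(G₁∪G₂) is the product (T₁/G₁)×(T₂/G₂). Its states are the pairs of satisfiable atoms, and a step of one factor follows an abstract step there while fixing the other atom. Applying the previous paragraph to this product gives the claim for Abs.

(2) View a string in GSᵢ as an initial atom followed by a word over the block alphabet Bᵢ=Δᵢ×Atᵢ. A framed string corresponds bijectively to a pair of initial atoms and a word over the disjoint union B₁∪B₂. Both directions of this correspondence are computed by finite transducers that remember the current atoms. Under it, s|ᵢ keeps the i-th initial atom and erases the blocks outside Bᵢ.

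Nivat's theorem [7] says that the rational subsets of B₁\*×B₂\* are exactly the images of regular subsets of (B₁∪B₂)\* under this pair of erasing maps. Apply it to each of the finitely many pairs of initial atoms. ∎

**Proof of Theorem 3.10.** If T is locally finite, Lemma 3.8 and Theorem 3.7 show that T×T is complete.

Conversely, let the test r define the root. Fix (F,Δ), enlarging Δ so that it reaches every state from the root. Using subscripts for the two copies, consider

$$e=r_1\cdot r_2\cdot\Big(\sum_{\pi\in\Delta}\pi_1\cdot\pi_2\Big)^*\cdot\sum_{\alpha\in F}(\alpha_1\cdot\neg\alpha_2+\neg\alpha_1\cdot\alpha_2).$$

By determinism, the two copies have the same state after each iteration. So e≡0 is valid, and hence provable. By Lemma 3.2, enlarging the two sets of tests if necessary, e has no runs in (T/G)×(T/G) for some finite G⊇F.

Write [x] for the G-class of x, and suppose [x]=[y]. Follow a path from the root to x in both copies. The abstract loop reaches ([x],[x])=([x],[y]). For any w∈Δ\*, it can continue to ([xw],[yw]). The final test must fail there, so xw and yw agree on F. Thus T is locally finite. ∎

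## B Completion proofs

**Proof of Theorem 3.12.** (1) Taking last states maps the runs of Past(T) onto the runs of T and preserves the old tests. So Feas is unchanged for every old signature. By equation (1) of §3.1, the valid equations between old terms are unchanged.

Now take a flowchart over Past(T). Choose a signature (F,Δ) of T containing its old primitives and the signatures of all its new tests. Write tail for tail_{F,Δ}, and [R] for [R]_{F,Δ}.

The tail for a smaller signature is obtained from tail(ρ) by a finite transducer, which keeps the longest suffix using the smaller action set and restricts its atoms. Each old test is determined by the last atom of tail(ρ). So every test in the flowchart is equivalent to [R] for a computable regular R⊆GS. Replace each test accordingly.

Let (K_v) be the least family of subsets of GS such that:

- K_entry=GS;
- K_u∩R⊆K_v for each edge from u to v labelled [R];
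- K_u π At⊆K_v for each edge from u to v labelled π.

Each K_v is effectively regular. An automaton for it runs deterministic automata for the finitely many sets R. It guesses a prefix ending in an atom at which to enter the flowchart. It then follows edges, consulting those automata at test edges and reading a block πc at action edges.

For π∈Δ we have tail(ρπy)=tail(ρ)πc, where c is the atom of y. Hence the tests [K_v] are preserved along edges, and [K_entry] holds everywhere. Every tail belongs to Feas_T(F,Δ). So if K_exit is disjoint from Feas_T(F,Δ), these tests form an invariant.

Conversely, suppose s∈K_exit is the observation of a run ρ of T with actions in Δ. The tails of the prefixes of ρ are the corresponding prefixes of s. The rule applications that put s in K_exit therefore describe an execution from entry to exit, whose states are prefixes of ρ. So the flowchart is unsafe.

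We have shown that

$$\text{the flowchart is safe}\iff K_{\mathrm{exit}}\cap\mathsf{Feas}_T(F,\Delta)=\varnothing,\tag{2}$$

and that a safe flowchart has an invariant. By Theorem 3.3, Past(T) is complete.

(2) Determinism is inherited, and the old tests keep their weakest preconditions. Put R/πc={s∈GS | sπc∈R}, which is regular. Then

$$\mathsf{wp}(\pi,[R]_{F,\Delta})=
\begin{cases}
\sum_{c\in\mathsf{At}}\,[R/\pi c]_{F,\Delta}\cdot\mathsf{wp}(\pi,c)&\text{if }\pi\in\Delta,\\[2pt]
\sum_{c\in R\cap\mathsf{At}}\mathsf{wp}(\pi,c)&\text{if }\pi\notin\Delta.
\end{cases}$$

In the first case the action extends the tail by πc. In the second it resets the tail to the single atom c.

(3) Suppose equivalence in T is decidable. A guarded string over Past(T) is feasible exactly when its straight-line flowchart is unsafe. Compute K_exit for that flowchart, and a term r of T with gs(r)=K_exit. By equation (2), the string is feasible exactly when r≡0 is invalid in T. So Past(T) is effective.

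Conversely, if Past(T) is effective, its equivalence problem is decidable by part (1) and Theorem 4.1. Since it has the same valid equations as T on old terms, equivalence in T is decidable. ∎
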